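\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Kf}{K_{\mathrm f}}
\DeclareMathOperator{\sd}{sd}

\title{Reduced-Order 4D-Var up to the Forecast Horizon:\\ Sharp Gradient Error Bounds and Descent Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced-order model (ROM) makes 4D-Var data assimilation inexpensive, but its gradient may stop being a descent direction for the full-order objective when the correction window is long. We determine the window length at which this happens in the worst case. With one-step accuracy $\eps$ and Lipschitz constant $C>1$, the ROM forecast is reliable for $\Kf=\log_C(1/\eps)$ steps. The descent test of Kasyap, Mathur and Kalur can fail after about $\Kf/3$ steps, and it involves the unknown full-order gradient and adjoint.

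We prove a directional error bound that implies their theorem. When the sensors resolve the reduced state, it shows that the projected full-order gradient equals the reduced gradient for perturbed data, with a bound on the perturbation that is free of reduced adjoint amplification. This gives a descent certificate that can be evaluated at every iterate without running the full-order model. Under Gaussian observation noise, at a point chosen independently of that noise, it also gives a dimension-free bound on the probability that descent fails. The latter bound is optimal up to an absolute constant among all non-intrusive search directions.

Consequently, the worst-case descent horizon is $\Kf-\frac12\log_C\Kf+O(1)$ with as many independent sensors as retained modes. With one sensor fewer it is $\Kf/2+O(1)$. Near typical orbits of an ergodic system, the guarantee holds to leading order with the top Lyapunov exponent in place of $\log C$.
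\end{abstract}

\section{Introduction}

Reduced-order models drift when they are run beyond their training data, and observations can be used to bring them back. Strong-constraint 4D-Var~\cite{LT} does so by adjusting the state at the start of a window. If the ROM is a polynomial model learned by Operator Inference (OpInf)~\cite{PW}, its adjoint is explicit and the full-order model (FOM) is never called. The optimiser then follows the gradient of an approximate objective. A longer window uses more data but also amplifies model error, so one needs to know for how long that gradient can be trusted.

Kasyap, Mathur and Kalur~\cite{KMK} studied this question for an error-triggered OpInf scheme. Their main result, Theorem~2 of~\cite{KMK}, bounds the Euclidean distance between the reduced gradient and the projected full-order gradient. Descent follows when the bound is smaller than the norm of the latter. The bound multiplies three quantities that can each grow exponentially: the forward drift, the full-order adjoint, and a power of the norm of the reduced Jacobian. The authors note that it does not identify a sharp threshold, is not an online criterion, and becomes restrictive near stationary points. We address all three points.

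Earlier error analyses for 4D-Var mainly concern the minimiser. K\"archer et al.~\cite{KBGV} give a posteriori bounds for reduced-basis approximations. Rao and Sandu~\cite{RS} estimate the effect of model and data errors, and \c{S}tef\u{a}nescu et al.~\cite{SSN} relate the optimisation error to residuals of the optimality system. These approaches use the full-order operators. Gratton et al.~\cite{GLN} study the convergence of Gauss--Newton iterations under conditions on an approximate Jacobian. For gradients through learned dynamics, Clavera et al.~\cite{CFA} give horizon-dependent upper bounds, while Kong and Fresca~\cite{KF} compare surrogate gradients with high-fidelity finite differences. Schiller and M\"uller~\cite{SM} obtain an alternative between descent and approximate stationarity for truncated backpropagation, assuming exponentially decaying propagators. We know of no previous matching upper and lower bounds on the descent horizon for expanding dynamics.

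Our starting point is that the reduced sensitivities which amplify the gradient error also generate the gradient itself. They cancel when the error is measured relative to the sensitivity of the observations. Relative gradient errors are classical in optimisation~\cite{Carter}, and the multiplicative comparison of Jacobians used below is of the kind assumed in nonlinear regularisation theory~\cite{HNS}. Here we derive that comparison from one-step defects and find its sharp dependence on the window. The contributions are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:master} strengthens the bound of~\cite{KMK} under the same hypotheses. With the full-rank sensors used there, it reduces the error to a perturbation of the data of size $O(\eps\sqrt K\,C^K)$ over $K$ steps, for bounded residuals. Corollary~\ref{cor:online} turns this into an online certificate of descent or approximate stationarity.
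\item Theorem~\ref{thm:prob} bounds the probability that descent fails by $3\Theta$, for an explicit $\Theta$, without assuming that either gradient is large. Theorem~\ref{thm:lyap} replaces the Lipschitz rate by the Lyapunov exponent.
\item Theorem~\ref{thm:lower} shows that every non-intrusive rule fails with probability at least $10^{-4}\min\{1,\Theta\}$ on some admissible problem.
\item Theorem~\ref{thm:horizon} determines the descent horizon to within a bounded number of steps, with and without full-rank sensors. In the first case it is asymptotically at least three times the horizon guaranteed by the test of~\cite{KMK}.
\end{enumerate}

Section~\ref{sec:setting} fixes notation and recalls the earlier bound. Section~\ref{sec:upper} proves the new bounds, Section~\ref{sec:lower} establishes sharpness on explicit polynomial systems, and Section~\ref{sec:conclusion} discusses scope and limitations.

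\section{Problem Setting and Methodological Background}\label{sec:setting}

\subsection{Full- and Reduced-Order 4D-Var on One Window}

Consider a window of $K\ge1$ transitions and a basis $\Phi\in\R^{n\times r}$ with orthonormal columns. From an evaluation point $\wh x_0\in\R^r$, the two models generate
\[
x_{k+1}=\M_k(x_k),\quad x_0=\Phi\wh x_0,\qquad\qquad \wh x_{k+1}=\wh\M_k(\wh x_k).
\]
In OpInf, $\wh\M_k$ is a fixed polynomial map. We need only that it is differentiable. For a sensor matrix $H\in\R^{m\times n}$ and noise covariance $R\succ0$, put $Z=R^{-1/2}H$, and let $y_k$ be the observation multiplied by $R^{-1/2}$. The residuals are $d_k=Zx_k-y_k$ and $\wh d_k=Z\Phi\wh x_k-y_k$. A symbol without its time index denotes the vector stacked over $k=0,\dots,K$. Unmarked norms are Euclidean or spectral, and $\|v\|_W^2=v^\top Wv$.

With background $\wh x^b$ and covariance $B\succ0$, the objectives are
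\[
J(\wh x_0)=\tfrac12\|\wh x_0-\wh x^b\|_{B^{-1}}^2+\tfrac12\|d\|^2,\qquad
\wh J(\wh x_0)=\tfrac12\|\wh x_0-\wh x^b\|_{B^{-1}}^2+\tfrac12\|\wh d\|^2 .
\]
This formulation incorporates Assumptions~1--3 of~\cite{KMK}. The gradients $g=\nabla J$ and $\wh g=\nabla\wh J$ are denoted there by $\Phi_r^\top g_{\rm FOM}$ and $g_{\rm ROM}$.

\subsection{Sensitivities and Adjoints}

Write $M_k=\nabla\M_k(x_k)$ and $\wh M_k=\nabla\wh\M_k(\wh x_k)$ for the Jacobians, and set
\[
\Psi_{k,j}=M_{k-1}\cdots M_j,\qquad S_k=\Psi_{k,0}\Phi,\qquad \wh S_k=\wh M_{k-1}\cdots\wh M_0,
\]
where empty products are identities. The observed sensitivities are $Tv=(ZS_kv)_{k=0}^K$ and $\wh Tv=(Z\Phi\wh S_kv)_{k=0}^K$. With $b=B^{-1}(\wh x_0-\wh x^b)$, the chain rule gives
\begin{equation}\label{eq:grad}
g=b+T^\top d,\qquad \wh g=b+\wh T^\top\wh d .
\end{equation}
The full-order adjoint is $\lambda_j=\sum_{k=j}^K\Psi_{k,j}^\top Z^\top d_k$. The Gauss--Newton matrices are $G=B^{-1}+T^\top T$ and $\wh G=B^{-1}+\wh T^\top\wh T$.

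\subsection{The Existing Bound}

The analysis of~\cite{KMK} uses the drift $\rho_k=\|x_k-\Phi\wh x_k\|$ and the tangent defects
\[
\eta_k=\|(I-\Phi\Phi^\top)M_k\Phi\|,\qquad
\Delta_k=\|\wh M_k-\Phi^\top\nabla\M_k(\Phi\wh x_k)\Phi\| .
\]
Let $\bar\mu\ge\max_k\|\wh M_k\|$, $\Lambda=\max_{1\le k\le K}\|\lambda_k\|$ and $\sigma_R=\|R^{-1}\|\|H\|^2$, and let $L$ be a Lipschitz constant of the full-order Jacobian. Theorem~2 of~\cite{KMK} states that
\begin{equation}\label{eq:old}
\|g-\wh g\|\le\mathcal E:=\sum_{k=0}^{K-1}\bar\mu^k\Lambda(\eta_k+\Delta_k+L\rho_k)+\sigma_R\sum_{k=0}^K\bar\mu^k\rho_k .
\end{equation}
Its Corollary~1 concludes that $-\wh g$ is a descent direction for $J$ if $\mathcal E<\|g\|$. For defects of size $\eps$ and growth factor $C$, one can have $\bar\mu^K\asymp\Lambda\asymp C^K$ and $\rho_K\asymp\eps C^K$. Then $\mathcal E$ is of order $\eps C^{3K}$.

\section{Proposed Approach: Gradient Error Relative to the Observed Sensitivity}\label{sec:upper}

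\subsection{Structural Assumptions}

\begin{enumerate}
\item \textbf{Regularity.} The points $x_k$ and $\Phi\wh x_k$ lie in a compact set $\mathcal D$ that is the closure of an open set. Each $\M_k$ is continuously differentiable near $\mathcal D$. On $\mathcal D$ it is $C$-Lipschitz, with $C\ge1$, and its Jacobian is $L$-Lipschitz. Also $\|Z\|\le\sigma$.

\item \textbf{One-step defects.} For $k<K$, we have $\|\M_k(\Phi\wh x_k)-\Phi\wh\M_k(\wh x_k)\|\le\delta$ and
\[
\gamma_k:=\min\bigl\{\eta_k+\Delta_k,\ \|\nabla\M_k(\Phi\wh x_k)\Phi-\Phi\wh M_k\|\bigr\}\le\gamma .
\]

\item \textbf{Resolving sensors.} For some $s>0$ and all $v\in\R^r$,
\[
s^2\sum_{k=0}^K\|\wh S_kv\|^2\le\|\wh Tv\|^2 .
\]
We write $\kappa=\sigma/s$.

\item \textbf{Gaussian noise.} The data are $y_k=Zx_k^\dagger+\xi_k$, where $x^\dagger$ is a FOM orbit and $\xi$ is standard Gaussian. All other ingredients, including $\wh x_0$ and $\wh x^b$, are deterministic, and $\|Z(x_k-x_k^\dagger)\|\le D$ for all $k$.
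\end{enumerate}

Assumptions~1 and~2 hold in the setting of~\cite{KMK}. The second entry in $\gamma_k$ allows the tangent defect to be measured instead by the derivative of the forward defect.

Assumption~3 holds with $s=\sigma_{\min}(Z\Phi)$, for every ROM and every $K$, if $Z\Phi$ has full column rank. The column-pivoted QR placement of $m=r$ sensors~\cite{MBKB} adopted in~\cite{KMK} ensures this rank condition. The assumption can also hold with $m<r$, and the best $s$ is computable from the ROM.

Assumption~4 is used only in probabilistic statements. If the true orbit stays in $\mathcal D$, one may take $D=\sigma\operatorname{diam}\mathcal D$.

\subsection{Forward Drift and Sensitivity Mismatch}

Put $a_k=\sum_{i=0}^{k-1}C^i$, with $a_0=0$, and $E_k=M_k\Phi-\Phi\wh M_k$. The first lemma is essentially Lemma~1 and Proposition~2 of~\cite{KMK}.

\begin{lemma}[One-Step Estimates]\label{lem:basic}
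Under Assumptions~1 and~2,
\[
\rho_k\le\delta a_k,\qquad \|\Psi_{k,j}\|\le C^{k-j},\qquad \|E_k\|\le\gamma_k+L\rho_k,\qquad \|\wh M_k\|\le C+\gamma .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\rho_0=0$ and $\rho_{k+1}\le C\rho_k+\delta$. We have $\|\nabla\M_k\|\le C$ in the interior of $\mathcal D$, hence on $\mathcal D$. This gives the second bound and, with either entry of $\gamma_k$, the fourth. Replacing $M_k$ by $\nabla\M_k(\Phi\wh x_k)$ costs at most $L\rho_k$. For the third bound, make this replacement either in $E_k$ itself or in the last term of
\[
E_k=(I-\Phi\Phi^\top)M_k\Phi+\Phi(\Phi^\top M_k\Phi-\wh M_k).\qedhere
\]
\end{proof}

Given any bounds $\bar\rho_k\ge\rho_k$ and $A_j\ge\sum_{k=j+1}^K\|\Psi_{k,j+1}\|$, define
\begin{equation}\label{eq:zo}
\zeta=\sigma\Bigl(\sum_{k=0}^K\bar\rho_k^2\Bigr)^{1/2},\qquad
\omega=\Bigl(\sum_{j=0}^{K-1}(\gamma+L\bar\rho_j)^2A_j^2\Bigr)^{1/2}.
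\end{equation}
The proofs below hold for any such bounds. Except in the proof of Theorem~\ref{thm:lyap}, we use the values supplied by Lemma~\ref{lem:basic}:
\[
\bar\rho_k=\delta a_k,\qquad A_j=a_{K-j}.
\]
The drift then grows over the first $j$ steps and the adjoint over the remaining $K-j$. For fixed $C>1$, $L$ and $\sigma$, the inequality $a_j\le C^j/(C-1)$ gives
\begin{equation}\label{eq:order}
\zeta=O(\delta C^K),\qquad \omega=O\bigl((\gamma+\delta\sqrt K)\,C^K\bigr).
\end{equation}

\begin{lemma}[Relative Sensitivity Error]\label{lem:sens}
Let $V=T-\wh T$. Under Assumptions~1 and~2,
\begin{equation}\label{eq:V}
(Vv)_k=Z\sum_{j<k}\Psi_{k,j+1}E_j\wh S_jv,\qquad
\sum_{k=0}^K\|(Vv)_k\|\le\sigma\sum_{j<K}(\gamma+L\bar\rho_j)A_j\|\wh S_jv\| .
\end{equation}
If Assumption~3 also holds, then
\begin{equation}\label{eq:rel}
\|Vv\|\le\sum_{k=0}^K\|(Vv)_k\|\le\kappa\omega\|\wh Tv\| .
\end{equation}
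\end{lemma}

\begin{proof}
We have $S_0-\Phi\wh S_0=0$ and
\[
S_{k+1}-\Phi\wh S_{k+1}=M_k(S_k-\Phi\wh S_k)+E_k\wh S_k .
\]
Solving this recurrence gives the identity in~\eqref{eq:V}. Taking norms and summing over $k$ gives the inequality. By Cauchy--Schwarz its right side is at most $\sigma\omega(\sum_j\|\wh S_jv\|^2)^{1/2}$, and Assumption~3 yields~\eqref{eq:rel}.
\end{proof}

\subsection{Master Bound and Online Certification}

\begin{theorem}[Directional and Backward Gradient Error]\label{thm:master}
Let Assumptions~1 and~2 hold, with arbitrary data.
\begin{enumerate}
\item[(a)] For every $v\in\R^r$,
\[
|v^\top(g-\wh g)|\le\sum_{j=0}^{K-1}(\gamma_j+L\rho_j)\|\lambda_{j+1}\|\|\wh S_jv\|+\|Z\|\sum_{k=0}^K\rho_k\|Z\Phi\wh S_kv\|\le\mathcal E\|v\| .
\]
\item[(b)] Suppose also that Assumption~3 holds, and set
\[
\theta=\zeta+\kappa\omega\bigl(\max_k\|\wh d_k\|+\zeta\bigr).
\]
Then
\begin{equation}\label{eq:master}
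|v^\top(g-\wh g)|\le\theta\|\wh Tv\|\quad\text{for all }v,\qquad\qquad \|g-\wh g\|_{\wh G^{-1}}\le\theta .
\end{equation}
Moreover, $g$ equals the reduced gradient at $\wh x_0$ for some data $\tilde y$ with $\|\tilde y-y\|\le\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z=d-\wh d$, so that $\|z_k\|\le\|Z\|\rho_k$ and $\|z\|\le\zeta$. By~\eqref{eq:grad},
\begin{equation}\label{eq:split}
g-\wh g=V^\top d+\wh T^\top z .
\end{equation}
The identity in~\eqref{eq:V} gives $d^\top Vv=\sum_{j<K}\lambda_{j+1}^\top E_j\wh S_jv$. With Lemma~\ref{lem:basic}, this proves the first inequality in (a). The second follows from $\gamma_j\le\eta_j+\Delta_j$, $\|\lambda_{j+1}\|\le\Lambda$, $\|\wh S_j\|\le\bar\mu^j$ and $\|Z\|^2\le\sigma_R$.

For (b), combine~\eqref{eq:rel} and~\eqref{eq:split} to obtain
\[
|v^\top(g-\wh g)|\le\bigl(\kappa\omega\max_k\|d_k\|+\zeta\bigr)\|\wh Tv\|\le\theta\|\wh Tv\| .
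\]
Since $\|\wh Tv\|\le\|v\|_{\wh G}$, duality gives the second bound in~\eqref{eq:master}. Finally, $\wh Tv\mapsto v^\top(g-\wh g)$ is a well-defined linear functional of norm at most $\theta$ on the range of $\wh T$. Hence $g-\wh g=\wh T^\top f$ for some $f$ with $\|f\|\le\theta$, and we take $\tilde y=y-f$.
\end{proof}

Part (a) contains~\eqref{eq:old}. In part (b), neither $\bar\mu$ nor the full-order adjoint appears. The number $\theta$ is computed from the reduced residuals and the constants in the assumptions.

\begin{corollary}[Descent or Approximate Stationarity]\label{cor:online}
Let Assumptions~1--3 hold at an iterate $\wh x_0$, which may depend on the data, and put $\wh\nu=\|\wh g\|_{\wh G^{-1}}$.
\begin{enumerate}
\item[(a)] Every $v$ with $-\wh g^\top v>\theta\|\wh Tv\|$ is a descent direction for $J$.
\item[(b)] The reduced Gauss--Newton direction $v=-\wh G^{-1}\wh g$ satisfies $g^\top v\le-\wh\nu(\wh\nu-\theta)$.
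\item[(c)] If $\kappa\omega<1$, then $\|g\|_{G^{-1}}\le(\wh\nu+\theta)/(1-\kappa\omega)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:master}, $g^\top v\le\wh g^\top v+\theta\|\wh Tv\|$, which is (a). For the direction in (b), $\wh g^\top v=-\wh\nu^2$ and $\|\wh Tv\|\le\|v\|_{\wh G}=\wh\nu$. For (c), inequality~\eqref{eq:rel} gives $\|Tv\|\ge(1-\kappa\omega)\|\wh Tv\|$, so $G\succeq(1-\kappa\omega)^2\wh G$. Combine this with $\|g\|_{\wh G^{-1}}\le\wh\nu+\theta$.
\end{proof}

\begin{remark}[A stopping rule]
Suppose $\kappa\omega<1$, and run reduced Gauss--Newton while $\wh\nu>\theta$. Every direction used is then a descent direction for $J$. Once $\wh\nu\le\theta$, the full-order Gauss--Newton step within the subspace has $G$-norm at most $2\theta/(1-\kappa\omega)$. This norm counts standard deviations of the linearised posterior. Thus a failed certificate still gives information near a stationary point.
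\end{remark}

\subsection{Descent without a Lower Bound on the Gradient}

Observation noise makes the reduced gradient fluctuate on the scale of $\wh T$, so the gradient is unlikely to be much smaller than that scale. Its error depends on the same noise, and we therefore need an inequality that allows arbitrary correlation. The centred scalar case of the next lemma is the Gaussian relative anti-concentration inequality discussed by Krishnapur and Sarkar~\cite{KS}.

We use two facts about the standard normal density $\varphi$. It is bounded by $(2\pi)^{-1/2}$, and $|t|\varphi(t)\le(2\pi e)^{-1/2}$. The second implies
\begin{equation}\label{eq:dilate}
\Bigl|\int_x^{cx}\varphi(t)\,dt\Bigr|\le\frac{|\log c|}{\sqrt{2\pi e}}\qquad(x\in\R,\ c>0).
\end{equation}

\begin{lemma}[Comparison of Correlated Gaussian Vectors]\label{lem:gauss}
Let $X,Y$ be jointly Gaussian vectors with arbitrary means, and let $F^2=\operatorname{tr}\operatorname{Cov}X>0$. Then
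\[
\Prob(\|X\|\le\|Y\|)\le3\varrho,\qquad \varrho=(\E\|Y\|^2)^{1/2}/F .
\]
\end{lemma}

\begin{proof}
We may assume $\varrho<1/3$. Let $\varsigma_1^2\ge\varsigma_2^2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}X$.

Suppose first that $F^2\ge3\varsigma_1^2$. For a scalar Gaussian $W$ with mean $w$ and variance $\varsigma^2$, and for $u\ge0$,
\[
\E e^{-uW^2}=(1+2u\varsigma^2)^{-1/2}e^{-uw^2/(1+2u\varsigma^2)} .
\]
Diagonalising the covariance and using concavity of the logarithm gives
\[
\E e^{-u\|X\|^2}\le\prod_i(1+2u\varsigma_i^2)^{-1/2}\le(1+2u\varsigma_1^2)^{-F^2/(2\varsigma_1^2)} .
\]
Integration over $u>0$ yields $\E\|X\|^{-2}\le(F^2-2\varsigma_1^2)^{-1}\le3/F^2$. By the Markov and Cauchy--Schwarz inequalities, the probability is at most $\E(\|Y\|/\|X\|)\le\sqrt3\,\varrho$.

Now suppose that $F^2<3\varsigma_1^2$. The component of $X$ along a leading eigenvector is $\varsigma_1(t-x)$, with $t$ standard normal and $x$ constant. Gaussian regression gives $Y=Y'+tf$, where $f$ is constant and $Y'$ is independent of $t$. Put $h=\|Y'\|/\varsigma_1$ and $\nu=\|f\|/\varsigma_1$. Then $\E h^2+\nu^2\le3\varrho^2$, and in particular $\nu<0.6$.

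The event $\|X\|\le\|Y\|$ implies $|t-x|\le h+\nu|t|$. Both maps $t\mapsto t\pm\nu|t|$ are increasing. Conditionally on $Y'$, the last inequality therefore confines $t$ to an interval. Its endpoints are $x-h$ and $x+h$, each multiplied by $(1+\nu)^{-1}$ or $(1-\nu)^{-1}$. By~\eqref{eq:dilate}, this interval has probability at most
\[
\frac{2h}{\sqrt{2\pi}}+\frac{2}{\sqrt{2\pi e}}\log\frac1{1-\nu}\le h+\nu,
\]
where we used $-\log(1-\nu)\le2\nu$. Finally, $\E h+\nu\le\sqrt6\,\varrho$.
\end{proof}

\begin{theorem}[Probability of Descent]\label{thm:prob}
Let Assumptions~1, 2 and~4 hold.
\begin{enumerate}
\item[(a)] Under Assumption~3, set $\Theta=\zeta+\kappa(D+1)\omega$. For every $\tau>0$,
\[
\Prob\bigl(\|g-\wh g\|\ge\tau\|\wh g\|\bigr)\le\frac{3\Theta}{\tau},\qquad\text{and hence}\qquad \Prob(g^\top\wh g\le0)\le3\Theta .
\]
\item[(b)] If Assumption~3 is replaced by $\|Z\Phi\|\ge s>0$, the same conclusions hold with $\Theta$ replaced by
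\[
\Theta'=\zeta+\frac\sigma s(D+\sqrt r)\,\omega',\qquad \omega'=\sum_{j<K}(C+\gamma)^j(\gamma+L\bar\rho_j)A_j .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $d=\bar d-\xi$, where $\|\bar d_k\|\le D$. The quantities $\wh T$, $V$ and $z$ are deterministic. Thus $\wh g$ is Gaussian, and its covariance has trace $F^2=\|\wh T\|_{\rm F}^2>0$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By~\eqref{eq:split},
\[
\E\|g-\wh g\|^2=\|V^\top\bar d+\wh T^\top z\|^2+\|V\|_{\rm F}^2 .
\]
In case (a), inequality~\eqref{eq:rel} bounds the first norm by $(\kappa D\omega+\zeta)F$. Applied to each column, it also gives $\|V\|_{\rm F}\le\kappa\omega F$. Hence $\E\|g-\wh g\|^2\le\Theta^2F^2$.

In case (b), Lemma~\ref{lem:basic} and~\eqref{eq:V} give $\sum_k\|(Vv)_k\|\le\sigma\omega'\|v\|$. The two norms are therefore at most $\sigma D\omega'+\zeta F$ and $\sigma\sqrt r\,\omega'$. Since $F\ge\|Z\Phi\|\ge s$, we obtain $\E\|g-\wh g\|^2\le\Theta'^2F^2$.

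In both cases apply Lemma~\ref{lem:gauss} with $X=\wh g$ and $Y=(g-\wh g)/\tau$. For the descent statement, note that $g^\top\wh g\le0$ implies $\|g-\wh g\|\ge\|\wh g\|$.
\end{proof}

\begin{remark}[Triggering and data reuse]
By conditioning, Theorem~\ref{thm:prob} covers a background and evaluation point built from observations that precede the window. For any trigger, it then bounds the probability that a correction is triggered and its first gradient direction fails. It does not cover later iterates, or backgrounds that have already used data from the window. Corollary~\ref{cor:online} applies to those.
\end{remark}

\subsection{From the Lipschitz Constant to the Lyapunov Exponent}

The constant $C$ can greatly exceed the growth seen along an orbit. Suppose that $\M_k=\M$, that $\mathcal D$ is convex, and that $\M$ has an ergodic invariant probability measure $\mathsf m$ on $\mathcal D$. By the Furstenberg--Kesten theorem~\cite{FK}, $N^{-1}\log\|\nabla\M^N(x)\|$ converges for $\mathsf m$-almost every $x$ to a constant $\chi\in[-\infty,\infty)$, the top Lyapunov exponent. Put $\chi_+=\max\{\chi,0\}$.

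\begin{theorem}[Descent near Typical Orbits]\label{thm:lyap}
Fix such a FOM, the constants $C,L,\sigma,s,D$, and a number $\chi'>\chi_+$. For $\mathsf m$-almost every $x^\circ$ there is a finite $c(x^\circ)$ with the following property. For every $\eps>0$, every $K\ge1$, and every problem satisfying Assumptions~1--4 with $\delta=\gamma=\eps$ and $\|\Phi\wh x_0-x^\circ\|\le\eps$,
\[
\Prob(g^\top\wh g\le0)\le c(x^\circ)\,\eps\,e^{\chi'K}.
\]
\end{theorem}

\begin{proof}
Set $\alpha=(\chi'-\chi_+)/3$ and $\Gamma=e^{\chi_+}$. A superscript $\circ$ marks quantities along the orbit of $x^\circ$.

\emph{Step 1: the reference propagators.} Let $\phi_N=\max\{0,\log\|\nabla\M^N\|-N\chi_+\}$. Then $0\le\phi_N/N\le\log C$, and $\phi_N/N\to0$ almost everywhere. By bounded convergence we may fix $N$ with $\int\phi_N\,d\mathsf m<\alpha N$.

Let $0\le j\le k\le K$. For each residue modulo $N$, divide the steps from $j$ to $k$ into full blocks of length $N$ that start in that residue class, and fewer than $2N$ remaining steps. Apply submultiplicativity and average over the residues. This standard argument gives
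\[
\log\|\Psi^\circ_{k,j}\|\le2N\log C+\chi_+(k-j)+\frac1N\sum_{t=0}^{K-1}\phi_N(x_t^\circ).
\]
By Birkhoff's ergodic theorem, for almost every $x^\circ$ the last term is at most $\alpha K$ plus a constant independent of $K$. Therefore
\[
\|\Psi^\circ_{k,j}\|\le Q\,\Gamma^{k-j},\qquad Q=Q_0(x^\circ)e^{\alpha K}\ge1 .
\]

\emph{Step 2: nearby trajectories.} Put $\beta=2Q(K+1)\eps$, and suppose for now that
\begin{equation}\label{eq:small}
QKL\beta\,\Gamma^K\le1 .
\end{equation}
Let $f_k$ be either $x_k-x_k^\circ$ or $\Phi\wh x_k-x_k^\circ$. Taylor's formula on the convex set $\mathcal D$ gives $\|f_{k+1}-M_k^\circ f_k\|\le\eps+\frac L2\|f_k\|^2$. If $\|f_j\|\le\beta\Gamma^j$ for all $j<k$, then variation of constants yields
\[
\Gamma^{-k}\|f_k\|\le Q(K+1)\eps+\tfrac12QKL\beta^2\Gamma^K\le\beta .
\]
By induction this holds for all $k\le K$. Hence $\rho_k\le2\beta\Gamma^k$ and $\|M_k-M_k^\circ\|\le1/(QK)$.

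The identity
\[
\Psi_{k,j}=\Psi^\circ_{k,j}+\sum_{i=j}^{k-1}\Psi^\circ_{k,i+1}(M_i-M_i^\circ)\Psi_{i,j}
\]
shows that $u_k=\Gamma^{j-k}\|\Psi_{k,j}\|$ satisfies $u_k\le Q+K^{-1}\sum_{i=j}^{k-1}u_i$. The discrete Gr\"onwall inequality gives $u_k\le eQ$.

\emph{Step 3: the failure probability.} We may now take $\bar\rho_k=2\beta\Gamma^k$ and $A_j=eQK\Gamma^{K-j}$ in~\eqref{eq:zo}. Theorem~\ref{thm:prob}(a) gives
\[
\Prob(g^\top\wh g\le0)\le c_1Q^2(K+1)^{5/2}\eps\,\Gamma^K,
\]
where $c_1$ depends only on $L,\sigma,s,D$. Choose $c_1\ge2L$. If~\eqref{eq:small} fails, the right side exceeds one, so the bound holds in that case too. Finally, $Q^2(K+1)^{5/2}=O(e^{3\alpha K})$.
\end{proof}

In particular, suppose $\chi>0$ and fix $\vartheta<1$. Then the failure probability tends to zero with $\eps$, uniformly over windows with $K\le\vartheta\chi^{-1}\log(1/\eps)$.

\section{Results: Sharpness and the Descent Horizon}\label{sec:lower}

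We now test the bounds on pairs of polynomial FOMs that share a ROM and produce the same data. Throughout this section $C>1$, $D\ge1$ and $0<s\le\sigma$. We put
\[
q=1-\frac1{2K},\qquad \ell=\frac L2,\qquad \tilde a_j=a_ja_{K-j}\quad(0\le j\le K).
\]
Bernoulli's inequality gives $q^K\ge\frac12$. In every example $\wh x_0=\wh x^b=0$, and the reduced trajectory stays at zero. The domain $\mathcal D$ is taken convex, so a bound on the Jacobian gives the Lipschitz condition.

\subsection{Two Preliminary Estimates}

\begin{lemma}[Comparison of Sums]\label{lem:sums}
For all $C>1$ and $K\ge1$,
\[
\sum_{j=0}^KC^{-j}a_{K-j}\ge\frac{\|a\|}2\Bigl(\sum_{j=0}^KC^{-2j}\Bigr)^{1/2},\qquad
\sum_{j=0}^K\tilde a_j\ge\frac{\|\tilde a\|}2\sqrt{K+1},\qquad
\sum_{j<K}a_j\le1.3\,\|\tilde a\| .
\]
If $K\ge2$, then also $a_K\le(C-1+4/K)\sum_{j<K}a_j$.
\end{lemma}

\begin{proof}
We have $a_{K-j}=C^{-j}(a_K-a_j)$, and convexity gives $0\le a_j\le(j/K)a_K$. Thus $\|a\|\le a_K(\sum_jC^{-2j})^{1/2}$. By Chebyshev's inequality for two decreasing sequences,
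\[
\sum_jC^{-j}a_{K-j}\ge a_K\sum_jC^{-2j}(1-j/K)\ge\tfrac12a_K\sum_jC^{-2j}.
\]
This proves the first claim.

The sequence $\tilde a_j=(C^K+1-C^j-C^{K-j})/(C-1)^2$ is concave and vanishes at both ends, so $\sum_j\tilde a_j\ge\frac K2\max_j\tilde a_j$. Hence $\|\tilde a\|^2\le\frac2K(\sum_j\tilde a_j)^2$, which implies the second claim.

Since $a_i\ge i$, we have $\sum_{j<K}a_j\le\sum_{j<K}\tilde a_j/(K-j)\le(\pi/\sqrt6)\|\tilde a\|$. The last claim follows from $a_K=K+(C-1)\sum_{j<K}a_j$ and $\sum_{j<K}a_j\ge K(K-1)/2$.
\end{proof}

\begin{lemma}[Sign Reversal]\label{lem:sign}
\leavevmode
\begin{enumerate}
\item[(a)] Let $g^\pm=c\,\bigl(t\pm(h-\nu t')\bigr)$, where $c>0$, $h,\nu\ge0$, and $t,t'$ are independent standard normals. Then $\Prob(g^+g^-<0)\ge\frac13\min\{h,1\}$. This probability tends to one as $h\to\infty$, uniformly in $\nu$.
\item[(b)] Let $g^\pm=\wh g\pm Y\mathbf e$, where $\mathbf e$ is a unit vector, and the vector $\wh g$ and scalar $Y$ are centred Gaussian. Let $\sd$ denote standard deviation, and suppose that $\Omega=\sd(\mathbf e^\top\wh g)\sd(Y)/\E\|\wh g\|^2$ is positive. Then, for one of the two signs,
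\[
\Prob\bigl((g^\pm)^\top\wh g\le0\bigr)\ge\tfrac12\bigl(1-3\Omega^{-1/3}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the signs are opposite exactly when $|t|<|h-\nu t'|$. This includes the event $\{|t|<h,\ t'\le0\}$, whose probability is at least $0.34\min\{h,1\}$. For $h>1$, inequality~\eqref{eq:dilate} shows that the signs fail to be opposite with probability at most
\[
\Prob(|t|\ge\sqrt h)+\Prob(|h-\nu t'|\le\sqrt h)\le\frac1h+\log\frac{h+\sqrt h}{h-\sqrt h},
\]
which tends to zero.

In (b), put $u=\Omega^{-1/3}$. Each of the events
\[
|\mathbf e^\top\wh g|\le u\sd(\mathbf e^\top\wh g),\qquad |Y|\le u\sd(Y),\qquad \|\wh g\|^2\ge\E\|\wh g\|^2/u
\]
has probability at most $u$. Outside their union, $|Y\mathbf e^\top\wh g|>\|\wh g\|^2$, so one of the two inner products is negative.
\end{proof}

\subsection{Optimality among Non-Intrusive Search Directions}

A \emph{full-rank problem} is one, in any dimensions, that satisfies Assumptions~1, 2 and~4 and has $\|Z\Phi v\|\ge s\|v\|$ for all $v$. A \emph{non-intrusive rule} is a measurable, possibly randomised, choice of $v\in\R^r$. It may use the ROM, $\Phi$, $Z$, $B$, $\wh x^b$, $\wh x_0$, the data, and the constants in the assumptions. The rule \emph{fails} if $g^\top v\ge0$.

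\begin{theorem}[Worst-Case Failure Probability]\label{thm:lower}
Fix any $K\ge1$, $C>1$, $L,\delta,\gamma\ge0$, $0<s\le\sigma$ and $D\ge1$. With suprema over all full-rank problems having these constants,
\[
10^{-4}\min\{1,\Theta\}\le\inf_{\rm rules}\ \sup\ \Prob(g^\top v\ge0)\le\sup\ \Prob(g^\top\wh g\le0)\le\min\{1,3\Theta\}.
\]
The lower bound holds already for autonomous FOMs of degree at most two, with $n\le3$, and scalar linear ROMs.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:prob}(a), since $v=-\wh g$ is a rule.

For the lower bound we construct pairs of problems with $r=1$. A rule receives the same input on both members of a pair, and their gradients have the form in Lemma~\ref{lem:sign}(a). Whenever $g^+g^-<0$, the rule fails on at least one member. By this standard two-point argument, it fails on some member with probability at least $\frac16\min\{h,1\}$. Minkowski's inequality and $D\ge1$ give
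\begin{equation}\label{eq:three}
\Theta\le\sigma\delta\|a\|+2\kappa D\gamma\|a\|+4\kappa D\ell\delta\|\tilde a\| ,
\end{equation}
and we treat the three terms in turn.

\emph{Step 1: forward drift.} Choose $\delta'\in[0,\delta]$ with $\sigma\delta'\|a\|=\min\{1,\sigma\delta\|a\|\}$. Take
\[
\M^\pm(u,c)=\bigl(qCu\pm\delta'(1-c/c_0),\ c\bigr),\qquad \wh\M(u)=qCu,\qquad Z(u,c)=\sigma u,
\]
with $\Phi$ spanning the $u$-axis. The Jacobian has norm at most $\max\{qC,1\}+\delta'/c_0$, which is below $C$ for large $c_0$. The forward defect is $\delta'$, and $\gamma_k=0$.

For both signs, let the truth be the fixed point $(0,c_0)$. The orbit of the origin is $(\pm u_k,0)$ with $\frac12\delta'a_k\le u_k\le\delta'a_k$. Its misfit is thus at most $1\le D$. By~\eqref{eq:grad}, the gradients have the required form with $\nu=0$ and
\[
h=\frac{\sigma\sum_k(qC)^ku_k}{\bigl(\sum_k(qC)^{2k}\bigr)^{1/2}}
\ge\frac{\sigma\delta'}4\,\frac{\sum_kC^ka_k}{\bigl(\sum_kC^{2k}\bigr)^{1/2}}
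\ge\frac18\min\{1,\sigma\delta\|a\|\}.
\]
The last step is the first inequality of Lemma~\ref{lem:sums}, with $k=K-j$.

\emph{Step 2: a coupled family.} Let $\Phi$ again span the $u$-axis, and take
\begin{equation}\label{eq:family}
\begin{gathered}
\M^\pm(u,w,c)=\Bigl(q\mu u,\ \ qCw+\delta'-\tfrac\ell2w^2\pm(\gamma'+\ell w)u,\ \ c\Bigr),\\
\wh\M(u)=q\mu u,\qquad Z(u,w,c)=\bigl(su,\ \sigma(w-c)/\sqrt2\bigr).
\end{gathered}
\end{equation}
Then $\|Z\|=\sigma$ and $\|Z\Phi\|=s$. We use two choices of parameters:
\begin{align*}
\text{(T)}\quad&\mu=1/C,\quad\delta'=0,\quad0\le\gamma'\le\gamma,\quad K\gamma'\le\tfrac18;\\
\text{(N)}\quad&\mu=1,\quad\gamma'=0,\quad0\le\delta'\le\delta,\quad\ell\delta'\textstyle\sum_{j<K}a_j\le\tfrac18,\quad K\ge2 .
\end{align*}
At the origin, the forward defect is $\delta'$ and its derivative has norm $\gamma'$. Assumption~2 therefore holds. The only nonzero Hessian has norm at most $2\ell=L$.

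For $u=0$ and $0\le w\le\delta'a_K$, the $(u,w)$ block of the Jacobian is
\[
\begin{pmatrix}q\mu&0\\ \pm(\gamma'+\ell w)&qC-\ell w\end{pmatrix}.
\]
In case (T), its norm is at most $qC+\gamma'<C$. In case (N), Lemma~\ref{lem:sums} gives $\ell w\le(C-1)/8+1/(2K)\le qC$, so its norm is at most $\max\{q+\ell w,qC\}<C$. Put $c_0=\sqrt2D/\sigma$. By continuity, Assumption~1 holds on a small closed convex neighbourhood of $\{0\}\times[0,\delta'a_K]\times[0,c_0]$.

For both signs, the orbit of the origin is $(0,w_k,0)$, where
\[
w_0=0,\qquad w_{k+1}=(qC-\ell w_k/2)w_k+\delta' .
\]
Let the truth be the orbit $(0,w_k,c_0)$. Then $d_k=(-\xi_{k,1},\,D-\xi_{k,2})$, so Assumption~4 holds.

Induction gives $0\le w_k\le\delta'a_k$. Hence, for any $I\subseteq\{0,\dots,K-1\}$,
\[
\prod_{i\in I}(qC-\ell w_i)\ge(qC)^{|I|}\Bigl(1-2\ell\sum_{i<K}w_i\Bigr)\ge\tfrac14C^{|I|}.
\]
Solving the recurrence for $w_k$ now shows that $w_k\ge\frac14\delta'a_k$. The derivative of $w_k$ with respect to $u_0$ is $\pm w_k'$, where
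\begin{equation}\label{eq:wprime}
w_k'=\sum_{j<k}(q\mu)^j(\gamma'+\ell w_j)\prod_{i=j+1}^{k-1}(qC-\ell w_i)
\ge\frac1{32}\sum_{j<k}\mu^j(\gamma'+\ell\delta'a_j)\,C^{k-1-j}.
\end{equation}
By~\eqref{eq:grad},
\[
g^\pm=-s\sum_k(q\mu)^k\xi_{k,1}\pm\frac{\sigma}{\sqrt2}\sum_kw_k'(D-\xi_{k,2}).
\]
This has the required form, with
\[
h=\frac{\kappa D\sum_kw_k'}{\sqrt2\,\bigl(\sum_k(q\mu)^{2k}\bigr)^{1/2}}
\ge\frac{\kappa D}{32\sqrt2}\,\frac{\sum_j\mu^j(\gamma'+\ell\delta'a_j)a_{K-j}}{\bigl(\sum_{j=0}^K\mu^{2j}\bigr)^{1/2}} .
\]
The first two inequalities of Lemma~\ref{lem:sums} yield
\begin{equation}\label{eq:h}
h\ge\frac{\kappa D\gamma'\|a\|}{91}\quad\text{in case (T)},\qquad\qquad
h\ge\frac{\kappa D\ell\delta'\|\tilde a\|}{91}\quad\text{in case (N)}.
\end{equation}

\emph{Step 3: choice of parameters.} In case (T), take $\gamma'$ as large as allowed. Then either $\gamma'=\gamma$ or $\gamma'\|a\|\ge K\gamma'=\frac18$. In case (N), take $\delta'$ as large as allowed. Then either $\delta'=\delta$ or, by the third inequality of Lemma~\ref{lem:sums}, $\ell\delta'\|\tilde a\|\ge\frac1{11}$. Case (N) is not needed when $K=1$, because then $\tilde a=0$.

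One of the terms in~\eqref{eq:three} is at least $\Theta/3$. Since $\kappa D\ge1$, the corresponding pair has
\[
h\ge\tfrac1{91}\min\{\Theta/12,\ 1/11\}\ge\min\{1,\Theta\}/1092 .
\]
As $6\cdot1092<10^4$, the lower bound follows.
\end{proof}

\subsection{Window Length and Sensor Count}

Fix $C>1$, $L>0$, $0<s\le\sigma$, $D\ge1$ and a level $p\in(0,\frac12)$. Set $\delta=\gamma=\eps$ and $\Kf=\log_C(1/\eps)$. The drift bound $\eps a_K$ reaches order one at $K=\Kf+O(1)$, so $\Kf$ is the forecast horizon.

The \emph{descent horizon} of a class of problems is the smallest $K$ for which some member has $\Prob(g^\top\wh g\le0)>p$. Below, $O(1)$ denotes a quantity that stays bounded as $\eps\to0$ with the other parameters fixed.

\begin{theorem}[Sharp Descent Horizons]\label{thm:horizon}
\leavevmode
\begin{enumerate}
\item[(a)] The descent horizon of the full-rank problems is
\[
\Kf-\tfrac12\log_C\Kf+O(1).
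\]
At a window length of this form, every non-intrusive rule fails with probability greater than $p$ on some full-rank problem.
\item[(b)] The formula in (a) also gives the descent horizon of the subclass with $\eta_k=\Delta_k=0$ for all $k$.
\item[(c)] Fix $r\ge2$, and weaken the rank condition to $\|Z\Phi\|\ge s$. The descent horizon is then $\frac12\Kf+O(1)$. It is the same for the subclass with $m=r-1$ in which all $r-1$ singular values of $Z\Phi$ equal $s$.
\item[(d)] At some $K=\frac13\Kf+O(1)$, there is a full-rank problem with a linear--quadratic ROM on which the test $\mathcal E<\|g\|$ of~\cite{KMK} fails with probability greater than $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each construction we first fix a large integer $n_0$ and then take $\eps$ sufficiently small. The positive constants $c_1,c_2,\dots$ depend on neither $n_0$ nor $\eps$.

(a) By~\eqref{eq:order}, $3\Theta\le c_1\eps\sqrt K\,C^K$. For $K\le\Kf-\frac12\log_C\Kf-n_0$, this is at most $c_1C^{-n_0}\le p$.

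For the converse, take $K=\lceil\Kf-\frac12\log_C\Kf\rceil+n_0$. Then $\eps C^K\to0$, so $\delta'=\eps$ is allowed in case (N) of~\eqref{eq:family}. Since $\|\tilde a\|\ge\sqrt{K-1}\,C^{K-2}$, inequality~\eqref{eq:h} gives $h\ge c_2C^{n_0}$. For large $n_0$, Lemma~\ref{lem:sign}(a) gives $\Prob(g^+g^-<0)>2p$. Every rule therefore fails with probability greater than $p$ for one of the signs.

(b) The guarantee is inherited from (a). For the converse, keep the last value of $K$ and case (N), and modify~\eqref{eq:family} as follows. Delete the coordinate $c$, take $\Phi=I_2$ and $Z=sI_2$, and use the ROM $(u,w)\mapsto(qu,qCw)$. At step $k=0$ only, delete the term $qCw$ from both models.

The sequences $w_k$ and $w_k'$ are unchanged, and $\eta_k=\Delta_k=0$. On the segment $\{0\}\times[0,\eps a_K]$, the Jacobian at step zero has norm at most $q+2\ell\eps a_K<C$. Assumption~1 therefore still holds. With the orbit of the origin as the truth,
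\[
\wh g=-s\Bigl(\sum_kq^k\xi_{k,1},\ \xi_{0,2}\Bigr),\qquad g^\pm=\wh g\pm Y(1,0),\qquad Y=-s\sum_kw_k'\xi_{k,2}.
\]
The first component of $\wh g$ has standard deviation at least $\frac s2\sqrt{K+1}$, and $\E\|\wh g\|^2\le s^2(K+2)$. By~\eqref{eq:wprime},
\[
\sd(Y)\ge sw_K'\ge s\ell\eps(K-1)C^{K-2}/32 .
\]
Thus $\Omega\ge c_3C^{n_0}$, and Lemma~\ref{lem:sign}(b) gives a failure probability above $p$ for large $n_0$.

(c) For $K\le\Kf$ and small $\eps$, we have $(C+\eps)^j\le2C^j$ for all $j\le K$. Hence $3\Theta'\le c_4\eps C^{2K}$. Theorem~\ref{thm:prob}(b) then bounds the failure probability by $p$ for $K\le\frac12\Kf-n_0$.

For the converse, take $K=\lceil\frac12\Kf\rceil+n_0$. Use coordinates $(o,u,w)\in\R^{r-1}\times\R\times\R$, with $\Phi$ spanning $(o,u)$ and $Z(o,u,w)=so$. Let $\mathbf e_1$ be the first unit vector of $\R^{r-1}$, and set
\[
\M^\pm(o,u,w)=\bigl((C^{-K}\pm\ell w)u\,\mathbf e_1,\ qCu,\ qCw+\eps\bigr),\qquad
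\wh\M(o,u)=(C^{-K}u\,\mathbf e_1,\ qCu).
\]
The orbit of the origin, which we take as the truth, is $(0,0,w_k)$ with $\frac12\eps a_k\le w_k\le\eps a_k$. The forward defect is $\eps$, and $\eta_k=\Delta_k=0$. The Jacobian is $\ell$-Lipschitz. On the segment spanned by the orbit, its norm is at most $qC+C^{-K}+\ell\eps a_K$. This is below $C$ for small $\eps$, because the last two terms are exponentially small in $K$.

Let $\mathbf e$ be the unit vector in the $u$-direction. Then
\[
\wh g=-s\Bigl(\xi_0,\ C^{-K}\sum_{k=1}^K(qC)^{k-1}\xi_{k,1}\Bigr),\qquad
g^\pm=\wh g\pm Y\mathbf e,\qquad
Y=-s\ell\sum_{k=1}^K(qC)^{k-1}w_{k-1}\xi_{k,1}.
\]
We have $\E\|\wh g\|^2\le s^2\bigl(r-1+(C^2-1)^{-1}\bigr)$. The terms with $k=K$ give
\[
\sd(\mathbf e^\top\wh g)\ge\frac{s}{2C},\qquad \sd(Y)\ge\frac{s\ell\eps\,C^{2K-3}}4 .
\]
Thus $\Omega\ge c_5C^{2n_0}$, and Lemma~\ref{lem:sign}(b) applies again.

(d) Take $K=\lceil\frac13\Kf\rceil+n_0$, $Z=sI_3$, and
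\[
\M(u_1,u_2,w)=(Cu_2,\ \ell u_1^2,\ Cw+\eps),\qquad \wh\M(u_1,u_2)=(Cu_2,\ \ell u_1^2),
\]
with $\Phi$ spanning $(u_1,u_2)$. On a box with $|u_1|\le C/L$, the two Lipschitz constants are exactly $C$ and $L$. Take the orbit of the origin as the truth. Then
\[
g=\wh g=-s(\xi_{0,1},\ \xi_{0,2}+C\xi_{1,1}),
\]
whose law depends on neither $K$ nor $\eps$.

On the other hand, $\bar\mu\ge C$ and $\rho_k=\eps a_k$. The third component of $\lambda_1$ is $-s\sum_{k=1}^KC^{k-1}\xi_{k,3}$, so $\Lambda\ge sC^{K-1}|t|$ for a standard normal $t$. The term $k=K-1$ in~\eqref{eq:old} gives
\[
\mathcal E\ge sL\eps\,C^{3K-4}|t|\ge sL\,C^{3n_0-4}|t| .
\]
Therefore $\Prob(\mathcal E<\|g\|)\to0$ as $n_0\to\infty$, uniformly in $\eps$.
\end{proof}

\begin{remark}[Why the horizons differ]
In case (N), an error injected at step $j$ is the product of a drift of order $\eps C^j$ and a later amplification of order $C^{K-j}$. These contributions have the same sign and sum to order $K\eps C^K$. The reduced gradient fluctuates only on the scale $\sqrt K$. The ratio $\eps\sqrt K\,C^K$ accounts for the term $-\frac12\log_C\Kf$. In (c), a reduced mode grows while remaining almost invisible to the sensors. It amplifies the error by a further factor $C^K$ without enlarging the gradient, which halves the horizon.
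\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined, in the worst case, how long a reduced 4D-Var gradient remains a descent direction for the full-order objective on the reduced subspace. With full-rank sensors, descent lasts for the forecast horizon minus a doubly logarithmic correction, and no non-intrusive rule gains more than a bounded number of steps. The horizon is asymptotically at least three times that guaranteed by the test of~\cite{KMK}. Removing one of the $r$ sensors can halve it, which gives a quantitative reason for the choice $m=r$. At arbitrary iterates, the backward error bound certifies descent or approximate stationarity without a full-order solve.

The results have several limitations. The certificate requires valid bounds on the one-step defects and Lipschitz constants, which OpInf regression does not supply by itself. The probabilistic statements require an evaluation point independent of the noise in the window. The lower bounds range over all ROMs with the stated defects, so a particular trained model may do better. Theorem~\ref{thm:lyap} is a one-sided guarantee, and we do not claim a matching failure for each individual system. Finally, the analysis treats one strong-constraint window. Probabilistic guarantees for overlapping windows and sharp horizons for weak-constraint 4D-Var are left for further work.

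\end{document}
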